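\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Var}{Var}

\title[Transition moments determine the generator]{Transition moments of bounded order determine a reversible generator at every lag time}
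\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The transition moment matrix of Khoo, Wang and Yang is the projection of a Markov transition operator onto sums of functions of at most $k$ coordinates. We ask whether this projection loses any information about the dynamics. For reversible finite-range spin chains with positive rates, at any fixed coupling strength, we prove that it does not. There is a cluster order $k$, independent of both the dimension $d$ and the lag time $t$, such that the equilibrium matrix at any single lag determines the generator exactly. For fixed $t$, only $\cO(d)$ entries are needed. The uniqueness extends to bounded-degree graphs under a Poincar\'e-type condition. At weak coupling we find the smallest such order: it is $\kappa+1$ for a chain of range $\kappa$, and hence two for nearest-neighbor chains. We also show that a matrix logarithm recovers the rates with error exponentially small in $k$, uniformly in $d$ and $t$.
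\end{abstract}

\maketitle

\section{Introduction}
Many methods for learning stochastic dynamics replace the transition operator $\cP_t=e^{t\cL}$ by its matrix in a finite basis. Examples are Markov state models \cite{Sch}, extended dynamic mode decomposition \cite{WKR} and dynamical Galerkin approximation \cite{DGA}. For a system with $d$ sites, Khoo, Wang and Yang \cite{KWY} use the $k$-cluster basis, whose elements depend on at most $k$ sites, and they work with $k=2$. The resulting \emph{transition moment matrix} lists the correlations between $k$ sites at time $0$ and $k$ sites at time $t$. Their theory concerns the compression of this matrix. A later paper with Li \cite{KLWY} treats the projection error: given a spectral gap, clusters of order $\cO(\log^2(1/\varepsilon))$ propagate a local observable to accuracy $\varepsilon$.

We consider the inverse question: \emph{can two different local generators have the same transition moment matrix?} For small $t$, the expansion $\cP_t\approx I+t\cL$ settles the matter. For large $t$, an evolved observable involves clusters of every order, and the discrepancy between two transition operators is exponentially small in $t$. An argument that treats the projection error as a perturbation of this discrepancy therefore needs $k$ to grow with $t$.

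The static analogue is classical: pair correlations determine a pair potential \cite{Hen}, by convexity. On the dynamical side, the \emph{entire} operator $\cP_t$ determines a reversible generator \cite{HS,Jia}, and this underlies low-frequency inference for diffusions \cite{GHR,Nic}. Spin systems can also be learned from continuously observed trajectories \cite{BGS,GMM}. For quantum Hamiltonians, low-order data suffice at short times \cite{HKT}, and at long times for random ensembles up to scale and sign \cite{CCH}. We know of no earlier result that identifies an interacting Markov generator from moments whose order is independent of both the dimension and the lag.

\subsection{Our contribution}
We use the finite-state equilibrium setting of \cite[Section~6]{KWY}, with rates bounded below and on a general graph of bounded degree.
\begin{enumerate}
\item \textbf{One cluster order for all lags and dimensions.} On chains, and on any graph under Assumption~\ref{as:P}, a matrix of fixed order determines the generator (Theorem~\ref{thm:main}). It therefore determines every $\cP_s$ and every committor function exactly. For a given equilibrium measure the inverse map is Lipschitz, with a constant independent of $d$. On chains, linearly many entries suffice.
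\item \textbf{The sharp order at weak coupling.} The order $\kappa+1$ is necessary and sufficient for chains of range $\kappa$, and so is the order $D+1$ for nearest-neighbor dynamics on $\mathbb Z^D$ (Theorem~\ref{thm:sharp}). The permitted coupling strength does not shrink as $t$ grows.
\item \textbf{Reconstruction without optimization.} The logarithm of the projected operator gives every rate with error $Ce^{-ck}$, for all $d$ and $t$ (Theorem~\ref{thm:log}).
\end{enumerate}
The main device is to test against cluster functions that agree \emph{exactly} with a prescribed function on all slow modes. The mismatch then consists of fast modes, whose decay cancels the exponential growth incurred by inverting the semigroup.

\subsection{Organization}
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:alg} describes the reconstruction. Section~\ref{sec:th} contains the main results, and Section~\ref{sec:con} lists open questions. The appendices supply the arguments specific to chains and to weak coupling.

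\section{Preliminaries}\label{sec:pre}

\subsection{Reversible Markov process}
Fix a graph on $[d]$ with maximum degree $\Delta\ge1$ and clique number $\omega\le\Delta+1$. Let $\cN(i)$ consist of $i$ and its neighbors. The \emph{chain of range $\kappa$} is the graph that joins $i$ and $j$ when $0<|i-j|\le\kappa$. Let $\cX=\{0,\dots,q-1\}$ with $q\ge2$. For $x\in\cX^d$, let $\tau_{i,\alpha}x$ be $x$ with $x_i$ replaced by $\alpha$, and put $\nabla_{i,\alpha}u=u\circ\tau_{i,\alpha}-u$. We consider generators
\[
\cL=\sum_{i=1}^d\cL_i,\qquad \cL_iu(x)=\sum_{\alpha\ne x_i}r_{i,\alpha}(x)\nabla_{i,\alpha}u(x).
\]

\begin{definition}
Fix $0<r_{\min}\le r_{\max}$. The generator is \emph{admissible} if each rate $r_{i,\alpha}(x)$ lies in $[r_{\min},r_{\max}]$ and depends only on $x_{\cN(i)}$, and if some probability measure $\rho$ satisfies $\rho(x)r_{i,\alpha}(x)=\rho(\tau_{i,\alpha}x)r_{i,x_i}(\tau_{i,\alpha}x)$.
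\end{definition}

The equilibrium measure $\rho$ does not determine the rates, since it fixes only the ratio of each rate to its reverse. We write $H=-\cL$ and $H_i=-\cL_i$. Norms and inner products are those of complex $L^2(\rho)$, conjugate-linear in the first argument. Detailed balance gives
\begin{equation}\label{eq:form}
\ip{u}{H_iv}=\frac12\sum_x\sum_{\alpha\ne x_i}\rho(x)r_{i,\alpha}(x)\,\overline{\nabla_{i,\alpha}u(x)}\,\nabla_{i,\alpha}v(x).
\end{equation}
It also shows that $\rho$ is a Markov random field on the graph, with single-site conditional probabilities at least $p_0=r_{\min}/(qr_{\max})$. Hence any pattern on $m$ sites has probability at least $p_0^m$ given any other spins. In particular, an operator that acts on $m$ coordinates only and has norm $K$ on $L^\infty$ has norm at most $Kp_0^{-m/2}$ on $L^2(\rho)$.

Let $\Var_A$ be the variance conditional on the spins outside $A$, and let $\cI(u)=\sum_i\E_\rho\Var_{\{i\}}u$. Then
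\begin{equation}\label{eq:comp}
r_{\min}\,\cI(u)\le\ip u{Hu}\le (r_{\max}/p_0)\,\cI(u).
\end{equation}
Spectral projections are written $\one(H\le E)$ and $\one(H>E)$. Positive constants $c,C$ depend only on $q,\Delta,r_{\min},r_{\max}$, and on $\gamma$ when Assumption~\ref{as:P} is in force. They never depend on $d$, $t$ or $k$.

\subsection{Cluster basis}
For $S\subset[d]$ and $z\in\cX^S$ let $\psi_{S,z}=\one\{x_S=z\}$, with $\psi_\emptyset=1$. Let $V_k$ be the span of these functions over $|S|\le k$. This is the $k$-cluster space of \cite{KWY} with a complete univariate basis. Let $\Pi_k$ be the orthogonal projection onto $V_k$, and $\Pi_k^\perp=I-\Pi_k$. The transition moment matrix is
\[
M_k^t\big((S,z),(S',z')\big)=\ip{\psi_{S,z}}{\cP_t\psi_{S',z'}},\qquad |S|,|S'|\le k.
\]
Primed symbols such as $H',r',\rho'$ refer to a second admissible generator $\cL'$ on the same graph. Each generator's matrix is formed with its own equilibrium measure. The following is the classical static uniqueness argument.

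\begin{lemma}\label{lem:static}
If $k\ge\omega$ and $\cL,\cL'$ have the same matrix $M_k^t$, then $\rho=\rho'$. Only entries with $S$ a clique and $S'=\emptyset$ are needed.
\end{lemma}
\begin{proof}
These entries are the clique marginals. By the Hammersley--Clifford theorem, $\log(\rho/\rho')$ is a sum of functions on cliques. Hence $\sum_x(\rho-\rho')\log(\rho/\rho')=0$. Each summand is nonnegative and vanishes only if $\rho(x)=\rho'(x)$.
\end{proof}

\section{Reconstruction of the rates}\label{sec:alg}
Put $k_*=1+\lceil\Delta/2\rceil$. Given a site $i$, a configuration $\xi$ and a state $\alpha\ne\xi_i$, split the neighbors of $i$ into sets $S_1,S_2$ of size at most $k_*-1$. Define the \emph{probes}
\[
f=\one\{x_i=\xi_i,\ x_{S_1}=\xi_{S_1}\},\qquad g=\one\{x_i=\alpha,\ x_{S_2}=\xi_{S_2}\}.
\]
Both lie in $V_{k_*}$. Where $f=1$ we have $g=0$, and only the jump $\tau_{i,\alpha}$ can change $g$. Therefore
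\begin{equation}\label{eq:probe}
\ip f{Hg}=-\rho(x_{\cN(i)}=\xi_{\cN(i)})\,r_{i,\alpha}(\xi).
\end{equation}
Every probe satisfies
\begin{equation}\label{eq:tail}
\|f\|\le1,\qquad\|Hf\|\le C_0:=k_*qr_{\max},\qquad \|\one(H>\mu)f\|\le2e^{-c\mu}.
\end{equation}
To see the last bound, expand $H^jf=\sum H_{i_j}\cdots H_{i_1}f$. Each factor adds at most $\Delta$ sites to the support, so at most $j!(\Delta+1)^j$ terms are nonzero. Each is bounded by $(2qr_{\max})^j$. Thus $\|e^{cH}f\|\le2$ for small $c$.

Algorithm~\ref{alg} replaces $H$ in \eqref{eq:probe} by
\[
H_{k,t}=-t^{-1}\log\big(\Pi_k\cP_t|_{V_k}\big).
\]
Taking the logarithm of a Galerkin matrix is a standard step in system identification \cite{MG}. What we add is an error bound that is uniform in $d$ and $t$.

\begin{algorithm}[ht]
\caption{Rates from the transition moment matrix}\label{alg}
\begin{algorithmic}[1]
\Require $M_k^t$ and the Gram matrix $M_k^0$, with $k\ge k_*$.
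\State On a linearly independent set of cluster functions spanning $V_k$, solve $M^t_kc_l=\nu_lM_k^0c_l$. Let $\varphi_l$ be the corresponding orthonormal functions.
\State Form $H_{k,t}=-t^{-1}\sum_l(\log\nu_l)\ip{\varphi_l}{\cdot}\varphi_l$.
\State Return $\hat r_{i,\alpha}(\xi)=-\ip f{H_{k,t}g}/\rho(x_{\cN(i)}=\xi_{\cN(i)})$. The denominator is an entry of $M_k^0$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:th}
We first show that slow modes lie close to $V_k$. We then derive a criterion for telling two generators apart, and apply it to obtain the main results.

\subsection{Slow modes}
The following condition is the degree Poincar\'e inequality of Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV}. Its case $j=0$ is a spectral gap.

\begin{assumption}\label{as:P}
There is $\gamma>0$ such that $\cI(u)\ge\gamma(j+1)\|u\|^2$ for all $j\ge0$ and all $u\perp V_j$.
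\end{assumption}

\begin{proposition}\label{prop:chain}
On a chain, Assumption~\ref{as:P} holds for every admissible generator, with $\gamma$ depending only on $q,\kappa,r_{\min},r_{\max}$.
\end{proposition}
The proof is in Appendix~\ref{app:chain}. For other graphs one can use the following result of \cite{CGMV}. Let $\rho$ be a binary graphical model of bounded degree. Suppose that it satisfies $\Var u\le C_P\,\cI(u)$, and that the same holds after conditioning on the values of any set of spins. Let $T_s$ select each site independently with probability $s$ and resample the selected spins from their conditional law. Then $\ip u{T_su}\le(1-s)^{\gamma(j+1)}\|u\|^2$ for $u\perp V_j$, with $\gamma>0$ independent of $d$ and $j$. Differentiating at $s=0$ gives Assumption~\ref{as:P}.

The next lemma is an Agmon-type estimate \cite{Agm}, with the cluster order playing the role of distance.

\begin{lemma}\label{lem:slow}
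Under Assumption~\ref{as:P}, $\|\Pi_k^\perp\one(H\le ck)\|\le Ce^{-ck}$ for all $k$.
\end{lemma}
\begin{proof}
Let $Z_m=\Pi_m-\Pi_{m-1}$, with $\Pi_{-1}=0$. Since $HV_m\subset V_{m+\Delta}$, we have $Z_mHZ_n=0$ for $|m-n|>\Delta$. Partition the sites into $\Delta+1$ independent sets. The spins in one such set are independent given the others, so the Efron--Stein decomposition gives $\cI(u)\le(\Delta+1)m\|u\|^2$ on $V_m$. Hence $\|Z_mHZ_n\|\le C\max(m,n)$.

We may assume $j:=\lfloor k/2\rfloor\ge\Delta$. For $0<\theta\le1/\Delta$ set
\[
w_m=e^{\theta\min\{(m-j)_+,\,j\}},\qquad B=\sum_m(w_m-1)Z_m,\qquad F=\one(H\le\gamma_1j/2),
\]
where $\gamma_1=\gamma r_{\min}$. Let $s=\|BF\|$, and let $u\in\Ran F$ be a unit vector with $FB^2u=s^2u$. Since $Hu\in\Ran F$, we have $\ip{B^2u}{Hu}=s^2\ip u{Hu}\le\gamma_1js^2/2$. Since $Bu\perp V_j$, we have $\ip{Bu}{HBu}\ge\gamma_1js^2$. Subtracting,
\[
\tfrac12\gamma_1js^2\le-\tfrac12\sum_{m,n}(w_m-w_n)^2\ip{Z_mu}{HZ_nu}.
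\]
A nonzero term has $|m-n|\le\Delta$ and $m,n\le3j$, and then $(w_m-w_n)^2\le C\theta^2w_mw_n$. So the right side is at most $C\theta^2j\sum_mw_m^2\|Z_mu\|^2\le2C\theta^2j(s^2+1)$. A small constant $\theta$ forces $s\le1$. As $B=e^{\theta j}-1$ on $V_k^\perp$, we obtain $\|\Pi_k^\perp F\|\le(e^{\theta j}-1)^{-1}$.
\end{proof}

\subsection{Comparison of two generators}
In this subsection $\cL$ and $\cL'$ have the same equilibrium measure. Put
\[
\|r-r'\|_\infty=\max_{i,\,x,\,\alpha\ne x_i}|r_{i,\alpha}(x)-r'_{i,\alpha}(x)|,\qquad\delta=\|r-r'\|_\infty/r_{\min},\qquad W=H'-H.
\]
Since $|r-r'|\le\delta\sqrt{rr'}$, formula \eqref{eq:form} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:W}
|\ip u{Wv}|\le\delta\,\|H^{1/2}u\|\,\|H'^{1/2}v\|.
\end{equation}
Duhamel's formula reads
\begin{equation}\label{eq:D}
D:=\cP_t-\cP_t'=\int_0^te^{-sH}We^{-(t-s)H'}\dd s.
\end{equation}
Fix $\Lambda\ge1$ and put $E=\Lambda+\frac14$.

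\begin{definition}
For $0<\eta\le1$, an \emph{$\eta$-lift} for $H$ is a linear map $J:\Ran\one(H\le\Lambda)\to V_k$ such that, for all $u$,
\[
Ju-u\in\Ran\one(H>E),\qquad\|Ju-u\|\le\eta\|u\|.
\]
\end{definition}

\begin{lemma}\label{lem:lift}
Let $0\preceq G\preceq I$ have range in $V_k$ and satisfy $\|(I-G)\one(H\le\Lambda+\frac12)\|\le\eta/2$. Let $\one_{[0,E]}\le\chi\le\one_{[0,\Lambda+1/2]}$ on $[0,\infty)$. Then
\begin{equation}\label{eq:J}
J=G\sum_{j\ge0}\big(\chi(H)(I-G)\big)^j
\end{equation}
is an $\eta$-lift for $H$.
\end{lemma}
\begin{proof}
By taking adjoints, $\|\chi(H)(I-G)\|\le\frac12$. Thus $Ju=Gw$, where $w=u+\chi(H)(I-G)w$ and $\|w\|\le2\|u\|$. This equation shows that $w\in\Ran\one(H\le\Lambda+\frac12)$ and that $Ju-u=-(I-\chi(H))(I-G)w$. Both properties follow.
\end{proof}

The next lemma is the central step. It recovers the slow part of $W$ from the matrix elements of $D$ between cluster functions. The error is proportional to $\delta$ and stays bounded as $t\to\infty$. We use double operator integrals \cite{BS} and the probability density $\beta(y)=\frac{\pi}{2}\cosh^{-2}(\pi y)$, familiar from trace inequalities \cite{SBT}. It satisfies $\int\beta(y)e^{\ii yx}\dd y=(x/2)/\sinh(x/2)$.

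\begin{lemma}\label{lem:key}
Let $J,J'$ be $\eta$-lifts for $H,H'$. Let $u\in\Ran\one(H\le\Lambda)$ and $v\in\Ran\one(H'\le\Lambda)$ have norm at most one. Put $u(y)=e^{(1/2+\ii y)tH}u$ and $v(y)=e^{(1/2+\ii y)tH'}v$. Then
\[
\Big|\ip u{Wv}-\frac1t\int_\R\beta(y)\ip{Ju(y)}{DJ'v(y)}\dd y\Big|\le70E(\Lambda+t^{-1})\,\eta\,\delta .
\]
\end{lemma}
\begin{proof}
Write $u=\sum_au_a$ and $v=\sum_bv_b$, where $Hu_a=au_a$, $H'v_b=bv_b$ and $a,b\in[0,\Lambda]$. For any operator $B$,
\[
\Sigma(B):=\frac1t\int\beta(y)\ip{u(y)}{Bv(y)}\dd y=\sum_{a,b}K(a,b)\ip{u_a}{Bv_b},\qquad K(a,b)=\frac{b-a}{e^{-ta}-e^{-tb}},
\]
with $K$ extended continuously to $a=b$. Let $T=(J-I)\one(H\le\Lambda)$, and define $T'$ likewise. The integral in the lemma equals
\[
\Sigma(D)+\Sigma(T^*D)+\Sigma(DT')+\Sigma(T^*DT').
\]
By \eqref{eq:D}, $\ip{u_a}{Dv_b}=\ip{u_a}{Wv_b}/K(a,b)$. Hence $\Sigma(D)=\ip u{Wv}$, and it remains to bound the other three terms.

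\smallskip\noindent\textbf{Step 1}: Decay of the fast modes.
For $\lambda>E$ we have $\lambda-\Lambda>\frac14$ and $\lambda\le4E(\lambda-\Lambda)$. Using $\sqrt x\,e^{-sx/2}\le s^{-1/2}$ with $x=\lambda-\Lambda$, we get
\begin{equation}\label{eq:fast}
\|H^{1/2}e^{-sH}\one(H>E)\|\le2\sqrt{E/s}\;e^{-s\Lambda}e^{-s/8},
\end{equation}
and the same bound holds for $H'$.

\smallskip\noindent\textbf{Step 2}: The term with two fast factors.
By \eqref{eq:W}, \eqref{eq:D} and \eqref{eq:fast},
\[
\|\one(H>E)D\one(H'>E)\|\le4E\delta e^{-t\Lambda}\int_0^t\frac{\dd s}{\sqrt{s(t-s)}}=4\pi E\delta e^{-t\Lambda}.
\]
Since $\|u(y)\|\,\|v(y)\|\le e^{t\Lambda}$, it follows that $|\Sigma(T^*DT')|\le4\pi E\eta^2\delta/t$.

\smallskip\noindent\textbf{Step 3}: The mixed terms.
Write $K(a,b)=e^{tb}m(a-b)$, where
\[
m(x)=\frac{x}{1-e^{-tx}}=\frac x2+\frac x2\coth\frac{tx}2 .
\]
Then $\Sigma(T^*D)=\sum_{a,b}m(a-b)\ip{u_a}{T^*Yv_b}$ with
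\[
Y=\one(H>E)De^{tH'}\one(H'\le\Lambda)=\int_0^t\one(H>E)e^{-sH}We^{sH'}\one(H'\le\Lambda)\dd s .
\]
The growth $e^{s\Lambda}$ of the right factor is canceled by \eqref{eq:fast}, so
\[
\|Y\|\le2\delta\sqrt{E\Lambda}\int_0^\infty s^{-1/2}e^{-s/8}\dd s\le11E\delta .
\]
For every $t$, the function $m$ is $1$-Lipschitz and $m(0)=1/t$. Reflect its restriction to $[-\Lambda,\Lambda]$ at the endpoints. This gives a $1$-Lipschitz function of period $4\Lambda$, with Fourier series $\sum_nm_ne^{\ii s_nx}$, where $s_n=\pi n/(2\Lambda)$. We have $|m_0|\le t^{-1}+\Lambda$, and $\sum_ns_n^2|m_n|^2\le1$ by Parseval's identity. Since $\sum_{n\ne0}s_n^{-2}=4\Lambda^2/3$, we get $\sum_n|m_n|\le t^{-1}+3\Lambda$. Consequently
\[
|\Sigma(T^*D)|=\Big|\sum_nm_n\ip{e^{-\ii s_nH}u}{T^*Ye^{-\ii s_nH'}v}\Big|\le11E(t^{-1}+3\Lambda)\eta\delta .
\]
Exchanging $H$ and $H'$ gives the same bound for $\Sigma(DT')$. Adding the three bounds proves the lemma.
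\end{proof}

\begin{proposition}\label{prop:crit}
There is $\sigma_0>0$, depending only on $q,\Delta,r_{\min},r_{\max}$, and there is $\eta_0\in(0,1]$, depending on these and on $\Lambda$, with the following property. Let $k\ge k_*$. Suppose that $H$ has an $\eta_0$-lift, that
\begin{equation}\label{eq:crit}
\|H^{1/2}\one(H>\Lambda-\tfrac18)f\|\le\sigma_0\quad\text{for every probe }f,
\end{equation}
and that the same two conditions hold for $H'$. Then $\delta\le Ct^{-1}e^{\Lambda t}\|\Pi_kD\Pi_k\|$ for all $t>0$.
\end{proposition}
\begin{proof}
Let $f,g$ be the probes of a rate at which $|r-r'|$ is largest. By \eqref{eq:probe}, $|\ip f{Wg}|\ge c_0\delta$ with $c_0=p_0^{\Delta+1}r_{\min}$. By \eqref{eq:tail}, $\|H^{1/2}f\|$ and $\|H'^{1/2}g\|$ are at most $C_0^{1/2}$.

Since $\sqrt\lambda(1-e^{-s\lambda})\le\sqrt s\,\lambda$, formulas \eqref{eq:W} and \eqref{eq:D} give
\[
|\ip f{Dg}-t\ip f{Wg}|\le2\delta(C_0t)^{3/2}.
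\]
For $t\le t_0:=c_0^2/(16C_0^3)$ this yields $|\ip f{Dg}|\ge c_0\delta t/2$, which proves the claim in that range.

Now let $t>t_0$. Take any $\chi_0$ with $\one_{[0,\Lambda-1/8]}\le\chi_0\le\one_{[0,\Lambda]}$ on $[0,\infty)$, and put $u=\chi_0(H)f$ and $v=\chi_0(H')g$. Set $\sigma_0=c_0/(8C_0^{1/2})$. By \eqref{eq:W} and \eqref{eq:crit},
\[
|\ip f{Wg}-\ip u{Wv}|\le2C_0^{1/2}\sigma_0\delta=c_0\delta/4.
\]
Choose $\eta_0$ with $70E(\Lambda+t_0^{-1})\eta_0\le c_0/4$. Lemma~\ref{lem:key} then gives
\begin{equation}\label{eq:master}
\frac{c_0\delta t}2\le\int\beta(y)\,|\ip{Ju(y)}{DJ'v(y)}|\dd y .
\end{equation}
Both $Ju(y)$ and $J'v(y)$ lie in $V_k$ and have norm at most $2e^{t\Lambda/2}$. The claim follows.
\end{proof}

\subsection{Main results}
We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:main}
There are $k_0$ and $C$, depending only on $q,\Delta,r_{\min},r_{\max},\gamma$, such that the following holds for all $d$, all $t>0$ and all $k\ge k_0$. Let $\cL,\cL'$ be admissible, and let $\rho$ satisfy Assumption~\ref{as:P}, as it always does on a chain.
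\begin{itemize}
\item[(a)] If $\cL$ and $\cL'$ have the same transition moment matrix $M_k^t$, then $\cL=\cL'$.
\item[(b)] If $\rho=\rho'$, then
\begin{equation}\label{eq:stab}
\|r-r'\|_\infty\le\frac{Ce^{Ct}}t\,\|\Pi_k(\cP_t-\cP_t')\Pi_k\| .
\end{equation}
\item[(c)] On a chain, the norm in \eqref{eq:stab} can be replaced by $\max_i\|\Pi_{k_0,i}(\cP_t-\cP'_t)\Pi_{k_0,i}\|$. Here $\Pi_{k_0,i}$ projects onto the span of the $k_0$-cluster functions supported within distance $C(1+t)^2$ of site $i$. In particular, a fixed set of $\cO(d(1+t)^{4k_0})$ entries suffices in \textup{(a)}.
\end{itemize}
\end{theorem}

Two comments on the statement precede the proof.
\begin{itemize}
\item[(1)] The form of the factor in \eqref{eq:stab} cannot be improved. Take independent spins with a constant rate, and change this constant at one site. Then $\|\cP_t-\cP_t'\|\le qte^{-qr_{\min}t}\|r-r'\|_\infty$. A long lag thus requires precise entries, even though it does not require larger clusters.
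\item[(2)] Reversibility is needed, by a classical aliasing example \cite{Spe}. On a three-state cycle with rates $\frac13+\varepsilon$ and $\frac13-\varepsilon$ in the two directions, the nonzero eigenvalues are $-1\pm\ii\sqrt3\,\varepsilon$. At $t=2\pi/(\sqrt3\,\varepsilon)$ the transition operator is the same as for $\varepsilon=0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\rho=\rho'$. By \eqref{eq:tail}, the left side of \eqref{eq:crit} is at most $C_0(\Lambda-\frac18)^{-1/2}$. Fix $\Lambda$ so that this is at most $\sigma_0$, which also fixes $\eta_0$. By Lemma~\ref{lem:slow} there is $k_0\ge\Delta+1$ such that $\|\Pi_k^\perp\one(H\le\Lambda+\frac12)\|\le\eta_0/2$ for $k\ge k_0$, and likewise for $H'$. Lemma~\ref{lem:lift} with $G=\Pi_k$ provides the lifts, and Proposition~\ref{prop:crit} gives (b). None of these choices involves $d$ or $t$.

In (a), Lemma~\ref{lem:static} gives $\rho=\rho'$. Equality of the matrices then means that $\Pi_kD\Pi_k=0$, and (b) applies. Part (c) is proved in Appendix~\ref{app:local}.
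\end{proof}

The value of $k_0$ produced by this proof is large. Near independent dynamics we can determine the best value.

\begin{theorem}\label{thm:sharp}
There is $\varepsilon_0=\varepsilon_0(q,\Delta)>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, all $d$ and all $t>0$, among reversible generators on the graph whose rates satisfy $|qr_{i,\alpha}(x)-1|\le\varepsilon$.
\begin{itemize}
\item[(a)] If $k\ge\max(k_*,\omega)$, then $M_k^t$ determines the generator, and \eqref{eq:stab} holds when $\rho=\rho'$.
\item[(b)] If $k<k_*$, then two different generators have the same matrix $M_k^t$.
\end{itemize}
\end{theorem}

For a chain with $d>2\kappa$ we have $k_*=\omega=\kappa+1$. So at weak coupling the two-cluster matrix of \cite{KWY} determines the generator if and only if $\kappa=1$. For a box in $\mathbb Z^D$ with an interior site, $\omega=2$ and $k_*=D+1$.

\begin{proof}
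(a) It suffices to prove \eqref{eq:stab} for $k=k_*$ and then use Lemma~\ref{lem:static}. Take $r_{\min}=1/(2q)$, $r_{\max}=3/(2q)$ and $\Lambda=k_*+\frac14$. In Appendix~\ref{app:weak} we show that, for small $\varepsilon$ and every probe $f$,
\begin{equation}\label{eq:weak}
\|\Pi_{k_*}^\perp\one(H\le k_*+\tfrac34)\|\le C\sqrt\varepsilon,\qquad\|H^{1/2}\one(H>k_*+\tfrac18)f\|\le C\varepsilon .
\end{equation}
For small $\varepsilon_0$, Lemma~\ref{lem:lift} with $G=\Pi_{k_*}$ and Proposition~\ref{prop:crit} therefore apply.

(b) Let $i$ have degree $\Delta$, and let $\sigma=\one_{\{0\}}-\one_{\{1\}}$. Set all rates at other sites equal to $1/q$, and set
\[
r^\pm_{i,\alpha}(x)=\frac1q\Big(1\pm\varepsilon\prod_{j\in\cN(i)\setminus\{i\}}\sigma(x_j)\Big).
\]
Both generators are reversible for the uniform measure. Consider an entry with clusters $S,S'$. The sites other than $i$ evolve autonomously, so the entry does not depend on the sign if $i\notin S'$. By self-adjointness the same is true if $i\notin S$. If $i\in S\cap S'$, then $S\cup S'$ contains at most $2k-2<\Delta$ other sites, so it misses a neighbor $j$ of $i$. Swapping the states $0$ and $1$ at $j$ exchanges the two generators and fixes both cluster functions. The entries again agree.
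\end{proof}

Our last result bounds the error of Algorithm~\ref{alg}. The proof reduces to the limit $t\to\infty$, which was studied for individual Galerkin eigenspaces in \cite{Web}. Here no separation between eigenvalues is needed.

\begin{theorem}\label{thm:log}
Under Assumption~\ref{as:P}, $\|\hat r-r\|_\infty\le Ce^{-ck}$ for all $k\ge k_*$, all $d$ and all $t>0$.
\end{theorem}
\begin{proof}
We may assume $V_k^\perp\ne\{0\}$, since otherwise $H_{k,t}=H$. Let $A_t=\Pi_k\cP_t|_{V_k}$. For $s<t$, Jensen's operator inequality \cite{Dav} for the operator concave function $x^{s/t}$ gives $A_s\preceq A_t^{s/t}$. The logarithm is operator monotone, so $H_{k,t}\preceq H_{k,s}$.

For $f\in V_k$ and $z>0$, the Schur complement formula reads
\[
\ip f{(A_t+z)^{-1}f}=\min_{h\perp V_k}\ip{f+h}{(\cP_t+z)^{-1}(f+h)}.
\]
Insert this in $-\log x=\int_0^\infty[(x+z)^{-1}-(1+z)^{-1}]\dd z$ and substitute $z=e^{-t\mu}$. With $S_\mu=(I+e^{-t(H-\mu)})^{-1}$, we obtain
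\begin{equation}\label{eq:err}
\ip f{(H-H_{k,t})f}=\int_\R e_t(\mu)\dd\mu,\qquad e_t(\mu)=\max_{0\ne h\perp V_k}\frac{|\ip h{S_\mu f}|^2}{\ip h{S_\mu h}} .
\end{equation}
Thus the error form is nonnegative on $V_k$ and nondecreasing in $t$. By \eqref{eq:probe} and the Cauchy--Schwarz inequality, it suffices to bound \eqref{eq:err} for a probe $f$ as $t\to\infty$, with $d$ fixed. Since $H_{k,t}\succeq0$, the error is at most $C_0$. We may therefore take $k$ so large that $\zeta:=\|\Pi_k^\perp\one(H\le ck)\|\le\frac12$, with $c$ as in Lemma~\ref{lem:slow}.

We always have $e_t(\mu)\le\ip f{S_\mu f}\le1$. For $\mu>\|H\|$ this gives $e_t(\mu)\le e^{-t(\mu-\|H\|)}$. For $\mu<0$ we have $S_\mu\succeq\frac12$ and $\ip h{S_\mu f}=\ip h{(S_\mu-I)f}$, so $e_t(\mu)\le2e^{2t\mu}$. These two ranges contribute $\cO(1/t)$.

For almost every other $\mu$, $S_\mu\to\one(H>\mu)$. If $\mu\le ck$ and $h\perp V_k$ is a unit vector, then $\ip h{\one(H>\mu)h}\ge\frac34$ and $|\ip h{\one(H>\mu)f}|=|\ip h{\one(H\le\mu)f}|\le\zeta$. Hence $\limsup_te_t(\mu)\le2\zeta^2$. If $\mu>ck$, then $\limsup_te_t(\mu)\le\|\one(H>\mu)f\|^2$. The reverse Fatou lemma on $[0,\|H\|]$ now gives
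\[
\sup_{t>0}\ip f{(H-H_{k,t})f}\le2ck\,\zeta^2+\int_{ck}^\infty\|\one(H>\mu)f\|^2\dd\mu .
\]
Both terms are exponentially small in $k$, by Lemma~\ref{lem:slow} and \eqref{eq:tail}.
\end{proof}

\section{Conclusion}\label{sec:con}
For the reversible systems considered here, a transition moment matrix of fixed order determines the dynamics, whatever the dimension and the lag. Three questions remain open. First, our $k_0$ grows with the coupling strength, and we do not know whether it must. In particular, we have no pair of admissible nearest-neighbor chains with the same two-cluster matrix. Second, Algorithm~\ref{alg} is only approximate at fixed $k$, and we have not given an efficient exact inverse. Third, the proofs use equilibrium moments and finite state spaces. They do not cover the mean-field reference measure or the Langevin dynamics used in the experiments of \cite{KWY}.

\appendix

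\section{Detailed proofs for chains}

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}
We write $\rho$ as the image of a product measure, truncate there, and average back. This follows the sampler--inverter idea of the first version of \cite{CGMV}. A regeneration structure makes the bound independent of $d$.

Cut $[d]$ into consecutive blocks of length $\kappa$, the last possibly shorter. Number them by consecutive integers, giving the number $0$ to any chosen block. For $j\ne0$, the \emph{parent} $j^-$ is the adjacent index closer to $0$. Under $\rho$ the block configurations $Y_j$ form a Markov chain in each direction from $Y_0$. Its transition probabilities satisfy $p_j(y\mid y^-)\ge\vartheta:=p_0^\kappa$.

Let $U_j$ be independent and uniform on $[0,1]$, and generate $Y_0$ from $U_0$. For $j\ne0$, choose disjoint sets $A_j(y)\subset[0,1]$ of measure $\vartheta$. For each $y^-$, enlarge them to a partition into sets $A_j(y^-,y)$ of measure $p_j(y\mid y^-)$. Set $Y_j=y$ when $U_j\in A_j(Y_{j^-},y)$. Say that $j$ \emph{regenerates} if $U_j\in\bigcup_yA_j(y)$. In that case $Y_j$ does not depend on its parent. Given $Y$, the $U_j$ are independent, and the law of $U_j$ depends only on $Y_j$ and its parent. Each $j\ne0$ regenerates with conditional probability at least $\vartheta$.

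Let $\iota u=u(Y(U))$. This is an isometry with $\iota^*h=\E[h\mid Y]$. Let $\Pi^U_m$ be the projection onto Efron--Stein degree at most $m$ in $U$, and put
\[
G_m=\iota^*\Pi_m^U\iota .
\]
Then $0\preceq G_m\preceq I$ and $\Ran G_m\subset V_{2\kappa m}$. Moreover, $G_m$ preserves the space $\cF_a$ of functions of $(Y_j)_{|j|\le a}$, for each $a\ge0$. We claim that
\begin{equation}\label{eq:jackson}
\ip u{(I-G_m)u}\le\frac{C}{m+1}\,\cI(u).
\end{equation}
The proposition follows, because $\ip u{G_mu}=0$ when $u\perp V_j$ and $m=\lfloor j/(2\kappa)\rfloor$.

To prove \eqref{eq:jackson}, let $Y^{(j)}$ be the configuration obtained after resampling $U_j$. By the Efron--Stein decomposition,
\[
(m+1)\ip u{(I-G_m)u}\le\frac12\sum_j\E|u(Y)-u(Y^{(j)})|^2 .
\]
Let $B_j$ consist of $j$ and its descendants up to, but excluding, the first regenerating one. For $j=0$ we do this in both directions. Then $B_j$ is an interval of blocks, it does not depend on $U_j$, and $Y=Y^{(j)}$ outside it. The pairs $(Y,B_j)$ and $(Y^{(j)},B_j)$ have the same law, and $\mathbb P(B_j=B\mid Y)\le(1-\vartheta)^{|B|-1}$. On the event $B_j=B$, compare both $u(Y)$ and $u(Y^{(j)})$ with the $\rho$-conditional mean of $u$ given the spins outside $B$. This gives
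\begin{equation}\label{eq:resample}
\frac12\E|u(Y)-u(Y^{(j)})|^2\le2\sum_{B\ni j}(1-\vartheta)^{|B|-1}\,\E_\rho\Var_Bu ,
\end{equation}
where the sum is over intervals of blocks.

Let $\nu$ be the conditional law on $B$ given the other spins. For a site $l$, the Markov property and the lower bound $\vartheta$ for the next $\kappa$ spins give $\nu(x_{>l}\mid x_{\le l})\ge\vartheta\,\nu(x_{>l})$. So if $x,x'$ are independent samples from $\nu$, the configuration $(x'_{\le l},x_{>l})$ has density at most $1/\vartheta$ with respect to $\nu$. Change $x$ into $x'$ one site at a time from the left, and apply the Cauchy--Schwarz inequality. We obtain
\[
\E_\rho\Var_Bu\le C|B|\sum_{\text{sites }l\text{ in }B}\E_\rho\Var_{\{l\}}u .
\]
Insert this in \eqref{eq:resample} and sum over $j$. Since $\sum_nn^3(1-\vartheta)^{n-1}<\infty$, this proves \eqref{eq:jackson}.\qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{app:local}
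We follow the proof of Proposition~\ref{prop:crit}. For $t\le t_0$ it uses only the probes, so let $t>t_0$. Let block $0$ contain the site $i$ of the largest rate difference, so that $f,g\in\cF_1$.

Since $(I-G_m)^2\preceq I-G_m$, the bounds \eqref{eq:jackson} and \eqref{eq:comp} show that $G=G_m$ satisfies the hypothesis of Lemma~\ref{lem:lift} for both $H$ and $H'$, with $\eta=\eta_0$ and a constant $m$. Enlarge $k_0$ so that $k_0\ge2\kappa m$. Then \eqref{eq:master} holds with the lifts \eqref{eq:J}, for every permitted choice of $\chi_0$ and $\chi$. We choose these cutoffs so that the test functions are localized.

Let $\Gamma_a$ be the orthogonal projection onto $\cF_a$. Say that an operator $B$ has \emph{range $\ell$ with error $\epsilon$} if $\|(I-\Gamma_{a+\ell})B\Gamma_a\|\le\epsilon$ for all $a$. In a product of contractions, ranges and errors add. The operator $G$ is self-adjoint and preserves $\cF_a$, so it commutes with $\Gamma_a$.

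\smallskip\noindent\textbf{Step 1}: Finite speed of propagation.
We have $H\cF_a\subset\cF_{a+1}$. Also $\|(I-\Gamma_a)H\Gamma_a\|\le C$, because only the sites in the blocks $\pm a$ contribute. So $H$ is block tridiagonal in the eigenspaces of $X=\sum_{a\ge1}a(\Gamma_a-\Gamma_{a-1})$, with bounded off-diagonal blocks. Hence $\|e^XHe^{-X}-H\|\le v_0$ for a constant $v_0$, and $\|e^Xe^{\ii sH}e^{-X}\|\le e^{v_0|s|}$. Thus $e^{\ii sH}$ has range $\ell$ with error $e^{v_0|s|-\ell}$.

\smallskip\noindent\textbf{Step 2}: Choice of the cutoffs.
For an integer $n\ge1$ and $L\in\{\Lambda,\Lambda+\frac12\}$, let $\phi_L$ be the convolution of the indicator of $[-L+\frac1{16},L-\frac1{16}]$ with $n$ uniform densities on $[-\frac1{16n},\frac1{16n}]$. Then $\chi_0=\phi_\Lambda$ and $\chi=\phi_{\Lambda+1/2}$ are permitted. For complex $z$, the Fourier transform satisfies
\[
|\hat\phi_L(z)|\le e^{L|\operatorname{Im}z|}\min\big\{2L,\ 2|z|^{-1}(16n/|z|)^n\big\}.
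\]
So each of $\chi(\lambda)$ and $e^{t(\lambda-\Lambda)/2}\chi_0(\lambda)$ has the form $\int e^{\ii s\lambda}\nu(\mathrm ds)$, with $|\nu|(\R)\le Cn$ and $|\nu|(\{|s|>32n\})\le2^{-n}$. By Step 1, the two corresponding functions of $H$, which are contractions, have range $Cn$ with error $C2^{-n}$.

\smallskip\noindent\textbf{Step 3}: Truncation of the test functions.
For $|y|\le n$, the operator $e^{\ii ytH}$ has range $Cn(1+t)$ with error $2^{-n}$. Keeping $n$ terms of the series \eqref{eq:J} changes $J$ by at most $2^{1-n}$. Hence, for an integer $R\le Cn(n+t)$,
\[
\|(I-\Gamma_R)Ju(y)\|\le Cn^22^{-n}e^{t\Lambda/2},\qquad|y|\le n,
\]
and likewise for $J'v(y)$. Since $\Gamma_R$ commutes with $G$, the function $\Gamma_RJu(y)$ lies in $V_{k_0}\cap\cF_R$. This space is spanned by cluster functions supported in the blocks $|j|\le R$, as one sees by freezing the other coordinates.

By \eqref{eq:W} and \eqref{eq:D}, $\|D\|\le\pi\delta$. Also $\int_{|y|>n}\beta\le2e^{-2\pi n}$. If $\Pi_{k_0,i}$ covers the blocks $|j|\le R$, then \eqref{eq:master} becomes
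\[
\frac{c_0\delta t}2\le4e^{t\Lambda}\|\Pi_{k_0,i}D\Pi_{k_0,i}\|+C\delta e^{t\Lambda}n^22^{-n}.
\]
Take $n=\lceil C'(1+t)\rceil$ with $C'$ so large that the last term is at most $c_0\delta t_0/4$. This term is then absorbed on the left, and $R=\cO((1+t)^2)$. The statement about entries follows from Lemma~\ref{lem:static} and by counting pairs of clusters in each window.\qed

\section{Detailed proof of the weak coupling estimates}\label{app:weak}
We prove \eqref{eq:weak}. Here $k=k_*$, $\varepsilon$ is small, and constants depend only on $q$ and $\Delta$. The splitting of the low spectrum into bands at high temperature goes back to Minlos \cite{Min}. We give a direct argument by iterated gradients, in the spirit of \cite{Led}.

Let $Q_iu=u-q^{-1}\sum_\alpha u\circ\tau_{i,\alpha}$ and $Q_A=\prod_{i\in A}Q_i$. The $Q_i$ are commuting idempotents. We have $H_i=Q_i+\varepsilon B_i$, where $B_i=B_iQ_i$ acts on the coordinates in $\cN(i)$ and has norm at most $2$ on $L^\infty$. Define
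\[
a_j(u,v)=\sum_{|A|=j}\ip{Q_Au}{Q_Av},\qquad|u|_j^2=\sum_{l=1}^ja_l(u,u).
\]

\smallskip\noindent\textbf{Step 1}: An approximate recursion. For $0\le j\le k+1$,
\begin{equation}\label{eq:rec}
|a_j(u,(H-j)v)-(j+1)a_{j+1}(u,v)|\le C\varepsilon|u|_{j+1}|v|_{j+1}.
\end{equation}
Indeed, $H_i$ is self-adjoint and $H_i=H_iQ_i$, so $\ip u{H_iv}=\ip{Q_iu}{Q_iv}+\varepsilon\ip{Q_iu}{B_iQ_iv}$. Consequently $\sum_{|A|=j}\ip{Q_Au}{HQ_Av}$ equals $ja_j(u,v)+(j+1)a_{j+1}(u,v)$, up to an error of the size allowed in \eqref{eq:rec}. It remains to commute $H$ with $Q_A$. We have
\[
[Q_A,H]=\varepsilon\sum_{i:\ \cN(i)\cap A\ne\emptyset}[Q_{A\cap\cN(i)},B_i]\,Q_{A'},\qquad A'=(A\setminus\cN(i))\cup\{i\}.
\]
The sum has at most $j(\Delta+1)$ terms, and $1\le|A'|\le j$. Each set $A'$ arises from at most $j2^{\Delta+1}$ pairs $(A,i)$. Hence $\sum_{|A|=j}\|[Q_A,H]v\|^2\le C\varepsilon^2|v|_j^2$, and \eqref{eq:rec} follows.

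Apply \eqref{eq:rec} with $j=1$ and $u=v$ a nonconstant eigenfunction with eigenvalue $\lambda$. This gives $\lambda a_1\ge a_1+2a_2-C\varepsilon(a_1+a_2)$, where $a_1>0$. So $H$ has spectral gap at least $\frac12$.

\smallskip\noindent\textbf{Step 2}: Gradients of slow functions.
Let $\mathcal S=\Ran\one(H\le k+\frac34)$. We claim that for $u,v\in\mathcal S$ and $j\le k+2$,
\begin{equation}\label{eq:binom}
\Big|a_j(u,v)-\Big\langle u,\binom Hjv\Big\rangle\Big|\le C\varepsilon\|u\|\|v\|,\qquad\binom Hj=\frac{H(H-1)\cdots(H-j+1)}{j!}.
\end{equation}
This is trivial for $j=0$. Suppose it holds up to $j$, and note that $H$ preserves $\mathcal S$ and is bounded on it by $k+1$. Taking $u=v$ in \eqref{eq:rec} gives $a_{j+1}(u,u)\le C\|u\|^2+C\varepsilon a_{j+1}(u,u)$. Thus $|u|_{j+1}\le C\|u\|$ on $\mathcal S$, and \eqref{eq:rec} gives \eqref{eq:binom} for $j+1$.

Let $\lambda\le k+\frac34$ be an eigenvalue of $H$, and let $m=\lfloor\lambda\rfloor$. Since $a_{m+2}(u,u)\ge0$, \eqref{eq:binom} implies
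\[
-C\varepsilon\le\binom\lambda{m+2}\le-\frac{(\lambda-m)(m+1-\lambda)}{(m+2)!}.
\]
So $\lambda$ is within $C\varepsilon$ of one of $0,\dots,k$, and $|\binom\lambda{k+1}|\le C\varepsilon$. By \eqref{eq:binom} again,
\begin{equation}\label{eq:small}
a_{k+1}(u,u)\le C\varepsilon\|u\|^2,\qquad u\in\mathcal S.
\end{equation}

\smallskip\noindent\textbf{Step 3}: The first estimate.
For $\alpha\ne0$ let $\partial_{i,\alpha}u=u\circ\tau_{i,\alpha}-u\circ\tau_{i,0}$. For a pattern $z$ on $A$ with no zero entry, let $\partial_{A,z}=\prod_{i\in A}\partial_{i,z_i}$. Since $\partial_{A,z}=\partial_{A,z}Q_A$, we have $\|\partial_{A,z}u\|\le C\|Q_Au\|$ for $|A|\le k+1$.

The matrix $\E_\rho\partial_{A,z}\psi_{S,z'}$, indexed by such patterns on at most $k$ sites, is triangular with unit diagonal. Hence there is $p\in V_k$ such that $\partial_{A,z}(u-p)$ has mean zero whenever $|A|\le k$. The spectral gap gives $\Var h\le C\sum_{i,\alpha}\|\partial_{i,\alpha}h\|^2$ for all $h$. Apply this $k+1$ times, noting that $\partial_{i,\alpha}\partial_{A,z}=0$ for $i\in A$ and that $\partial_{A,z}p=0$ for $|A|=k+1$. We get
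\[
\|\Pi_k^\perp u\|^2\le\|u-p\|^2\le C\sum_{|A|=k+1}\sum_z\|\partial_{A,z}u\|^2\le Ca_{k+1}(u,u).
\]
Together with \eqref{eq:small}, this is the first estimate in \eqref{eq:weak}.

\smallskip\noindent\textbf{Step 4}: The second estimate.
A probe $f$ depends on a set $S$ of at most $k$ sites. Write $f=\sum_{A\subset S}f_A$, where $f_A=Q_A\prod_{i\in S\setminus A}(I-Q_i)f$. Then $(H-|A|)f_A=\varepsilon\sum_{i\in A}B_if_A$ has norm at most $C\varepsilon$. For $\lambda>k+\frac18$ we have $\sqrt\lambda\le C(\lambda-|A|)$. Hence $\|H^{1/2}\one(H>k+\frac18)f_A\|\le C\varepsilon$, and summing over $A$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{Agm} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{BS} M.~Sh. Birman and M.~Solomyak, Double operator integrals in a Hilbert space, \emph{Integral Equations Operator Theory} 47 (2003).
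\bibitem{BGS} G.~Bresler, D.~Gamarnik and D.~Shah, Learning graphical models from the Glauber dynamics, arXiv:1410.7659.
\bibitem{CCH} C.~Cedillo Vayson de Pradenne, J.~Cotler and H.-Y. Huang, Learning Hamiltonians at long times, arXiv:2606.05690.
\bibitem{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan, Low-degree learning from localization schemes, arXiv:2604.06109.
\bibitem{Dav} C.~Davis, A Schwarz inequality for convex operator functions, \emph{Proc. Amer. Math. Soc.} 8 (1957).
\bibitem{GMM} J.~Gaitonde, A.~Moitra and E.~Mossel, Better models and algorithms for learning Ising models from dynamics, arXiv:2507.15173.
\bibitem{GHR} E.~Gobet, M.~Hoffmann and M.~Rei\ss, Nonparametric estimation of scalar diffusions based on low frequency data, \emph{Ann. Statist.} 32 (2004).
\bibitem{HKT} J.~Haah, R.~Kothari and E.~Tang, Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions, \emph{Nature Physics} 20 (2024).
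\bibitem{HS} L.~P. Hansen and J.~A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, \emph{Econometrica} 63 (1995).
\bibitem{Hen} R.~L. Henderson, A uniqueness theorem for fluid pair correlation functions, \emph{Phys. Lett. A} 49 (1974).
\bibitem{Jia} C.~Jia, A solution to the reversible embedding problem for finite Markov chains, \emph{Statist. Probab. Lett.} 116 (2016).
\bibitem{KLWY} Y.~Khoo, B.~Li, Y.~Wang and S.~Yang, Learning observable propagation with sparse local moments, arXiv:2611.18448.
\bibitem{KWY} Y.~Khoo, Y.~Wang and S.~Yang, Fast operator learning for mapping correlations, arXiv:2512.09286.
\bibitem{Led} M.~Ledoux, L'alg\`ebre de Lie des gradients it\'er\'es d'un g\'en\'erateur markovien, \emph{Ann. Sci. \'Ecole Norm. Sup.} 28 (1995).
\bibitem{MG} A.~Mauroy and J.~Gon\c calves, Koopman-based lifting techniques for nonlinear systems identification, \emph{IEEE Trans. Automat. Control} 65 (2020).
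\bibitem{Min} R.~A. Minlos, Invariant subspaces of the stochastic Ising high temperature dynamics, \emph{Markov Process. Related Fields} 2 (1996).
\bibitem{Nic} R.~Nickl, Consistent inference for diffusions from low frequency measurements, \emph{Ann. Statist.} 52 (2024).
\bibitem{Sch} C.~Sch\"utte, A.~Fischer, W.~Huisinga and P.~Deuflhard, A direct approach to conformational dynamics based on hybrid Monte Carlo, \emph{J. Comput. Phys.} 151 (1999).
\bibitem{Spe} J.~M.~O. Speakman, Two Markov chains with a common skeleton, \emph{Z. Wahrsch. Verw. Gebiete} 7 (1967).
\bibitem{SBT} D.~Sutter, M.~Berta and M.~Tomamichel, Multivariate trace inequalities, \emph{Comm. Math. Phys.} 352 (2017).
\bibitem{DGA} E.~H. Thiede, D.~Giannakis, A.~R. Dinner and J.~Weare, Galerkin approximation of dynamical quantities using trajectory data, \emph{J. Chem. Phys.} 150 (2019).
\bibitem{Web} R.~J. Webber, E.~H. Thiede, D.~Dow, A.~R. Dinner and J.~Weare, Error bounds for dynamical spectral estimation, \emph{SIAM J. Math. Data Sci.} 3 (2021).
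\bibitem{WKR} M.~O. Williams, I.~G. Kevrekidis and C.~W. Rowley, A data-driven approximation of the Koopman operator: extending dynamic mode decomposition, \emph{J. Nonlinear Sci.} 25 (2015).
\end{thebibliography}

\end{document}
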